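# The Importance of Single-Trial Coverage in Catching an Unknown Gambler: The $3n/2$ Conjecture Is False

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unknown gambler game, a cop walks on a connected $n$-vertex graph to catch an opponent whose position is drawn afresh at every step from a distribution she does not know. Komarov and Winkler (2016) conjectured that expected time $3n/2$ always suffices and that the star is the worst graph. The best guarantee so far is about $1.95n$ (Geneson, 2017). We treat the game as a single-trial exploration problem, in which the visits of one trajectory matter rather than their expectation. This view lets us disprove both parts of the conjecture: for every large $n$, there is a tree on which any cop needs at least $14n/9$ steps in expectation. It also yields a non-Markovian policy that catches every gambler on every connected graph in at most $(5n+4)/3$ expected steps. The worst-case constant therefore lies between $14/9$ and $15/9$.

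## 1. Introduction

Several works have studied the pursuit of a *gambler* on a graph (Komarov & Winkler, 2016; Geneson, 2016; 2017; Geneson et al., 2019). The gambler fixes a distribution over the $n$ vertices and appears at an independent sample from it at each step. The cop moves along edges without seeing him, and she wins when they occupy the same vertex.

If the cop knows the distribution, the value of the game is exactly $n$ on every connected graph (Komarov & Winkler, 2016). If she does not, she has to explore so as to do well against all distributions at once. For this case, Komarov and Winkler gave a policy with expected capture time about $1.97n$, and they proposed the following.

**Conjecture (Komarov & Winkler).** *On every connected $n$-vertex graph, an unknown gambler can be caught in expected time at most $3n/2$, and the star is the worst case.*

Geneson (2017) lowered the guarantee to about $1.95n$. To our knowledge, there has been no further progress on the general bound.

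Our starting point is an idea from reinforcement learning. Mutti, De Santi, and Restelli (2022) distinguish an exploration objective evaluated at the *expected* state visits from the same objective evaluated on the visits of a *single trial*. Fresh randomization is enough for the former. For the latter it is costly, and an agent gains by letting its history determine its decisions. They study the entropy of the visits, but the survival probability of a gambler is also a nonlinear function of the visits, so the same distinction applies.

As an example, take many *brooms*, each a long path ending in a large star, and join their free ends at a root. Suppose the gambler uses the leaves of a single broom. In expectation, the cop can spread her time evenly over all brooms from the start. In one trial she cannot, because every change of broom costs a walk along two long paths. Inside a broom she faces a second difficulty. If the gambler sits on one leaf, she must keep moving. If he is spread over all of them, each step at the center of the star is wasted. We show that the two difficulties together push the capture time above $3n/2$.

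The paper proceeds as follows. Section 3 shows that the infinite-trial version of the game has value $n$ on every graph. Section 4 turns to the actual game and proves the lower bound $14n/9$, which refutes the conjecture. Section 5 gives the upper bound $(5n+4)/3$ through a policy that remembers which leaves it has skipped. Section 6 contains the table of numbers used in the lower bound, and Section 7 states what remains open. Related work is in Appendix A, and the proofs omitted from the main text are in Appendix B.

## 2. Preliminaries

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices, $\Delta(V)$ is the set of distributions on $V$, and $0^0=1$.

**Walks and Policies.** A *walk* is a sequence $c_1,c_2,\dots$ of vertices in which consecutive terms are equal or adjacent. The cop observes nothing before capture, so a *policy* $\pi$ is a probability distribution over infinite walks. It is *Markovian* if the law of the next vertex, given the past, depends only on the time and the current vertex. A Markovian policy is *stationary* if this law does not depend on the time.

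**Capture Time.** A *gambler* is a distribution $p\in\Delta(V)$. His positions $g_1,g_2,\dots$ are independent samples from $p$, and they are independent of the walk. The capture time is $\tau=\min\{t\ge1:c_t=g_t\}$.

**Visit Counts.** Let $N_v(t)$ be the number of steps $s\le t$ with $c_s=v$. Given the walk, the gambler survives $t$ steps with probability $\prod_v(1-p_v)^{N_v(t)}$. Hence the expected capture time is

$$
\mathcal J(\pi,p)=\sum_{t\ge0}\mathbb E_\pi\Big[\prod_{v\in V}(1-p_v)^{N_v(t)}\Big]. \tag{1}
$$

**Value.** The value of the game is $U(G)=\inf_\pi\sup_p\mathcal J(\pi,p)$. This definition lets the cop choose her first vertex, which can only make a lower bound harder to prove. Our general upper bound also holds when the first vertex is prescribed.

## 3. Infinite Trials: The Graph Does Not Matter

Following Mutti et al. (2022), we first move the expectation in (1) onto the counts:

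$$
\mathcal J_\infty(\pi,p)=\sum_{t\ge0}\prod_{v\in V}(1-p_v)^{\mathbb E_\pi[N_v(t)]}.
$$

This objective sees only the visits averaged over infinitely many trials. By Jensen's inequality, $\mathcal J_\infty\le\mathcal J$.

**Proposition 3.1.** *On every connected graph, $\inf_\pi\sup_p\mathcal J_\infty(\pi,p)=n$, and a stationary Markovian policy attains the infimum.*

*Proof.* The uniform gambler gives $\sum_t(1-1/n)^t=n$ against every policy. Conversely, let the cop start at a uniform vertex, move to each neighbor with probability $1/n$, and otherwise stay. Her position is uniform at all times, so $\mathbb E[N_v(t)]=t/n$. The AM–GM inequality gives $\prod_v(1-p_v)^{1/n}\le1-1/n$, and thus $\mathcal J_\infty\le n$. ∎

Any excess of $U(G)$ over $n$ is therefore a single-trial effect. The next two sections bound how large this effect can be.

## 4. Single Trial: The Graph Matters

We now make the example of the introduction precise.

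**Definition 4.1 (Broom Tree).** Let $k,M\ge1$. A *broom* is a path on $2k+1$ vertices, called the *handle*, together with $5k+1$ leaves, called *bristles*, attached to its last vertex, the *hub*. A *$(k,M)$-broom tree* consists of a root adjacent to the first handle vertex of each of $M$ disjoint brooms, and of any number of extra leaves attached to the root.

Without extra leaves, the tree has $1+M(7k+2)$ vertices. The following theorem and corollary are our main result.

**Theorem 4.2 (Lower Bound).** *Every $(k,M)$-broom tree $G$ satisfies*

$$
U(G)\ge k\,(10.89\,M-189).
$$

**Corollary 4.3 (Failure of the Conjecture).** *For every sufficiently large $n$, some tree on $n$ vertices has $U(G)\ge14n/9$.*

*Proof.* Take $k=M=\lfloor\sqrt{n/7}\rfloor-1$. Then $1+M(7k+2)\le7(k+1)^2\le n$, and extra leaves bring the number of vertices to $n$. Theorem 4.2 gives $U(G)\ge10.89\,n/7-O(\sqrt n)$. Finally, $10.89/7>14/9$ because $98.01>98$. ∎

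For a concrete counterexample, take $k=20$, $M=1000$, and no extra leaves. Then $n=142{,}001$ and $U(G)\ge214{,}020$, whereas $3n/2=213{,}001.5$.

The second part of the conjecture fails as well, since the star does satisfy the conjectured bound up to an additive constant. Appendix B.1 proves this for completeness.

**Proposition 4.4.** *The star on $n\ge3$ vertices has value at most $3(n+1)/2$.*

### 4.1. Survival Analysis

We draw the gambler at random. First, we choose a uniform broom. With probability $1/5$, the gambler sits forever on a uniformly chosen bristle of that broom. With probability $4/5$, his distribution is uniform over its bristles.

Every policy is a mixture of walks. It therefore suffices to prove the bound, averaged over this choice of gambler, for each fixed walk.

Fix a walk and a broom $b$. Among the first $t$ steps, let $N_b(t)$ count those spent on bristles of $b$, and let $K_b(t)$ count the distinct bristles of $b$ visited. Given that $b$ is chosen, the gambler survives $t$ steps with probability

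$$
F_b(t)=\frac15\Big(1-\frac{K_b(t)}{5k+1}\Big)+\frac45\Big(1-\frac1{5k+1}\Big)^{N_b(t)}.
$$

The average capture time is $\sum_{t\ge0}F(t)$, where $F=\frac1M\sum_bF_b$. We define the *effort* spent on $b$ as

$$
z_b(t)=\frac{N_b(t)+K_b(t)}{5k}.
$$

Our first lemma says that a small survival probability requires a large effort.

**Lemma 4.5.** *For every $\theta>0$,*

$$
F_b(t)+\theta z_b(t)\ \ge\ \Gamma(\theta):=\min\Big\{\frac15,\theta\Big\}+\theta\Big(1+\ln\frac4{5\theta}\Big).
$$

*Proof.* Put $u=K_b(t)/(5k)$ and $h=N_b(t)/(5k)$, so that $z_b(t)=u+h$. Since $1-\frac1{5k+1}=(1+\frac1{5k})^{-1}\ge e^{-1/(5k)}$, we have

$$
F_b(t)\ge\tfrac15\max\{0,1-u\}+\tfrac45e^{-h}.
$$

For $u\ge0$, the quantity $\frac15\max\{0,1-u\}+\theta u$ is at least $\min\{\frac15,\theta\}$. The minimum of $\frac45e^{-h}+\theta h$ over real $h$ is $\theta(1+\ln\frac4{5\theta})$. ∎

Next, we show that effort spread over time costs repeated trips along the handle. Set $P=5kM$ and fix an offset $\xi\in\{0,\dots,P-1\}$. Define the checkpoints

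$$
t_{-1}=0,\qquad t_i=\xi+iP\quad(0\le i\le7).
$$

For $0\le i\le 7$, *period $i$* consists of the steps $t_{i-1}+1,\dots,t_i$. Let $T_{b,i}$ be the number of these steps spent in broom $b$. The period is *active* for $b$ if one of its steps is on a bristle of $b$.

Call $b$ *regular* if the cop is outside $b$ at step $1$ and at every checkpoint $t_i\ge1$. At least $M-9$ brooms are regular.

**Lemma 4.6.** *If $b$ is regular and period $i$ is active for $b$, then*

$$
\frac{T_{b,i}}{5k}\ge\frac45+z_b(t_i)-z_b(t_{i-1}).
$$

*Proof.* The cop is outside $b$ at steps $\max\{t_{i-1},1\}$ and $t_i$, and she reaches a bristle in between. We count three disjoint kinds of steps in the period.

- She occupies each of the $2k$ handle vertices other than the hub at least twice, which takes at least $4k$ steps.
- Every first visit to a bristle immediately follows a step at the hub. This gives at least $K_b(t_i)-K_b(t_{i-1})$ steps at the hub.
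- She spends $N_b(t_i)-N_b(t_{i-1})$ steps on bristles.

Adding these counts and dividing by $5k$ gives the claim. ∎

The brooms compete only for the cop's time. To treat them one at a time, we charge a price $w_i$ for time used in period $i$:

$$
(w_0,\dots,w_8)=\tfrac1{1000}\,(968,\ 695,\ 449,\ 216,\ 101,\ 47,\ 20,\ 7,\ 0). \tag{2}
$$

For $0\le i<j\le8$, define

$$
C(i,j)=\frac45w_i+(j-i)\,\Gamma\Big(\frac{w_i-w_j}{j-i}\Big). \tag{3}
$$

We need one numerical fact about these numbers, which is proved in Section 6.

**Lemma 4.7.** *For all $m\ge1$ and all integers $0\le i_1<\dots<i_m<i_{m+1}=8$,*

$$
i_1+\sum_{r=1}^mC(i_r,i_{r+1})\ge4.197.
$$

It implies that every regular broom is expensive, either in survival probability or in priced time.

**Lemma 4.8.** *Every regular broom $b$ satisfies*

$$
\sum_{i=0}^7\Big(F_b(t_i)+w_i\frac{T_{b,i}}{5k}\Big)\ge4.197.
$$

*Proof.* If no period is active, then $F_b(t_i)=1$ for all $i$, and the sum is at least $8$. Otherwise, let $i_1<\dots<i_m$ be the active periods and put $i_{m+1}=8$. Write $Z_r=z_b(t_{i_r})$ for $1\le r\le m$, and $Z_0=0$.

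Neither $F_b$ nor $z_b$ changes during an inactive period. In particular,

$$
\sum_{i=0}^7F_b(t_i)=i_1+\sum_{r=1}^m(i_{r+1}-i_r)F_b(t_{i_r}).
$$

By Lemma 4.6, summation by parts, and $w_8=0$,

$$
\sum_{i=0}^7w_i\frac{T_{b,i}}{5k}\ \ge\ \sum_{r=1}^mw_{i_r}\Big(\frac45+Z_r-Z_{r-1}\Big)
=\sum_{r=1}^m\Big(\frac45w_{i_r}+(w_{i_r}-w_{i_{r+1}})Z_r\Big).
$$

Add the two displays, and apply Lemma 4.5 to the $r$-th term with $\theta=(w_{i_r}-w_{i_{r+1}})/(i_{r+1}-i_r)$. The total is at least $i_1+\sum_rC(i_r,i_{r+1})$, so Lemma 4.7 completes the proof. ∎

*Proof of Theorem 4.2.* The lengths of the periods give $\sum_bT_{b,0}\le\xi$ and $\sum_bT_{b,i}\le P$ for $i\ge1$. Sum Lemma 4.8 over the regular brooms, note that the other brooms contribute nonnegative terms, and divide by $M$. This yields

$$
\sum_{i=0}^7F(\xi+iP)+w_0\frac\xi P+\sum_{i=1}^7w_i\ \ge\ 4.197\Big(1-\frac9M\Big).
$$

Now sum over $\xi=0,\dots,P-1$. Each time $t<8P$ occurs exactly once. Moreover, $\sum_\xi\xi/P\le P/2$ and $w_0/2+\sum_{i=1}^7w_i=2.019$. Hence

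$$
\sum_{t\ge0}F(t)\ \ge\ 5kM\Big(2.178-\frac{37.773}M\Big)\ \ge\ k\,(10.89\,M-189).\qquad∎
$$

## 5. Non-Markovian Pursuit

With $3n/2$ ruled out, we ask how close to the lower bound the cop can get on an arbitrary graph.

**Theorem 5.1 (Upper Bound).** *For every connected graph on $n\ge2$ vertices and every prescribed first vertex, there is a policy $\pi$ such that*

$$
\mathcal J(\pi,p)\le\frac{5n+4}3\qquad\text{for all }p\in\Delta(V).
$$

Like Komarov and Winkler, we repeat a depth-first tour of a spanning tree in a random direction. Entering a leaf costs an extra step to return, so it is efficient to enter fewer leaves and stay longer at each. Skipping leaves is dangerous against a sitting gambler, however. We control this danger by remembering which leaves were skipped.

**The Policy.** Root a spanning tree at the first vertex, and call a vertex a *leaf* if it has no children. Group the leaves into arbitrary triples, leaving $\ell\le2$ of them ungrouped.

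A *round* is a depth-first traversal whose first and last steps are at the root. It may skip grouped leaves. It enters every other vertex, and it spends two steps on each ungrouped leaf. Each round is run forward or backward according to an independent fair coin.

The cop plays independent *phases* of two rounds.

1. In each triple, she marks one uniformly chosen leaf as *late* and the other two as *early*, independently across triples.
2. In the first round, she spends two steps on each early leaf and skips the late ones.
3. In the second round, she spends five steps on each grouped leaf not yet visited in this phase, and skips the other grouped leaves.

Including the return steps, a triple costs $3+3=6$ steps in the first round and $5+1=6$ in the second. This equals its cost in an ordinary traversal, which has $2n-1$ steps. Every round therefore has the same length,

$$
R=2n-1+\ell\le2n+1.
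$$

Fix a gambler. Let $f_1$ be the probability that the first round of a phase fails to catch him, and let $f_2$ be the probability that both rounds fail.

**Lemma 5.2.** *If $f_2<1$, then*

$$
\mathcal J(\pi,p)\le R\,\frac{f_1+f_2}{1-f_2}+\frac{R+1}2.
$$

*Proof.* Write $\tau=RX+Y$, where $X$ counts the failed rounds and $Y$ is the step of capture within the next round. The phases are independent, so $\mathbb E[X]=\sum_{a\ge0}f_2^a(f_1+f_2)$.

The gambler's samples are independent and identically distributed. We may thus attach them to the positions of each round before tossing its coin. The marks and the attached samples determine $X$. If the first and last successful positions of round $X+1$ are $i\le j$, then $Y$ equals $i$ or $R+1-j$ with equal probability. Hence $\mathbb E[Y]\le(R+1)/2$. ∎

**Lemma 5.3.** *For every gambler, $3f_1+4f_2\le1$.*

*Proof Sketch.* The marks within a triple are negatively correlated, so $f_1$ and $f_2$ are bounded by products of local factors. If no grouped leaf has mass above $1/2$, these products give $f_1\le e^{-4/3}$ and $f_2\le e^{-3}$, which suffices. If one leaf is heavier, $f_1$ can be as large as $1/3$. In that case the guaranteed visit to this leaf makes $f_2$ small enough to compensate. The complete proof is in Appendix B.2. ∎

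*Proof of Theorem 5.1.* Lemma 5.3 gives $f_2\le1/4$ and $(f_1+f_2)/(1-f_2)\le1/3$. By Lemma 5.2,

$$
\mathcal J(\pi,p)\le\frac{5R}6+\frac12\le\frac{5n+4}3.\qquad∎
$$

**The Role of Memory.** Suppose that the cop redrew the marks before the second round and then visited the newly drawn late leaves. Each round would keep its distribution. Thus every $\mathbb E[N_v(t)]$, and hence $\mathcal J_\infty$, would be unchanged. Yet a gambler sitting on a grouped leaf would have $f_1=1/3$ and $f_2=2/9$, for an expected capture time of

$$
\Big(\frac57+\frac12\Big)R+O(1)=\frac{17n}7+O(1).
$$

The gain from $17n/7$ to $5n/3$ at equal expected visits is the effect that Mutti et al. (2022) identified for entropy.

## 6. Numerical Certificate

We now prove Lemma 4.7. With $d=j-i$ and $\delta=w_i-w_j$, formula (3) reads

$$
C(i,j)=0.8\,w_i+\min\{0.2\,d,\ \delta\}+\delta\Big(1+\ln\frac{0.8\,d}\delta\Big).
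$$

For example,

$$
C(0,3)=0.7744+0.6+0.752\Big(1+\ln\frac{2.4}{0.752}\Big)=2.99908\ldots
$$

Table 1 lists the integers $c_{ij}=\lfloor1000\,C(i,j)\rfloor$. Its last column is computed from the bottom up by $D_8=0$ and $D_i=\min_{j>i}(c_{ij}+D_j)$.

**Table 1.** The values $c_{ij}$ for the prices (2). The bold entry of row $i$ attains the minimum that defines $D_i$.

| $i\backslash j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $D_i$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | 1540 | 2277 | **2999** | 3573 | 3968 | 4208 | 4390 | 4538 | 4197 |
| 1 | | 1292 | 2012 | **2573** | 2886 | 3107 | 3268 | 3396 | 3198 |
| 2 | | | 1079 | 1586 | **1881** | 2079 | 2216 | 2321 | 2197 |
| 3 | | | | 625 | 890 | **1055** | 1161 | 1235 | 1198 |
| 4 | | | | | 334 | 484 | **573** | 631 | 625 |
| 5 | | | | | | 183 | 265 | **316** | 316 |
| 6 | | | | | | | 95 | **143** | 143 |
| 7 | | | | | | | | **52** | 52 |

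*Proof of Lemma 4.7.* By construction, $1000\,C(i,j)\ge D_i-D_j$ for all $i<j$. Telescoping gives

$$
1000\Big(i_1+\sum_{r=1}^mC(i_r,i_{r+1})\Big)\ge1000\,i_1+D_{i_1}.
$$

For $i_1=0,\dots,7$, the right side equals $4197$, $4198$, $4197$, $4198$, $4625$, $5316$, $6143$, and $7052$. All of these are at least $4197$. ∎

## 7. Discussion and Conclusion

Let $U_n$ be the largest value of $U(G)$ over connected $n$-vertex graphs. We have shown that, for all large $n$,

$$
\frac{14}9\,n\ \le\ U_n\ \le\ \frac53\,n+\frac43.
$$

The left inequality settles the conjecture of Komarov and Winkler in the negative. The right one lowers the best general guarantee from about $1.95n$ to about $1.67n$. Two questions remain.

**The Exact Constant.** We have not determined the limit of $U_n/n$, nor shown that it exists. The lower bound uses only sitting and fully spread gamblers, so gamblers supported on a few bristles might improve it. The upper bound treats all parts of a round alike, so waiting times that vary along the tour might improve it.

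**Smaller and Sparser Counterexamples.** Our explicit counterexample has about $1.4\times10^5$ vertices, some of high degree. We do not know the size of the smallest counterexample, or whether the bound $3n/2$ holds for graphs of maximum degree three.

## A. Related Work

Komarov and Winkler (2016) introduced the game. Their policy for the unknown gambler follows a depth-first tour in a random direction and waits an extra step at each leaf. Geneson (2017) modified this policy to obtain about $1.95n$. Our policy keeps their tour, and Lemma 5.2 uses their reversal argument. Randomly reversed tours are classical in the search for an immobile hider (Gal, 1979). What we add is the skipping of leaves in balanced triples, with the second round determined by the first.

Geneson (2016) studies several cops. Geneson et al. (2019) restate the conjecture and prove the bound $3n/2$ for the *1-observed* gambler, a variant in which the cop receives one observation of her opponent. Corollary 4.3 shows that their bound cannot hold without the observation.

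The comparison of single-trial and infinite-trial objectives, and the use of history in place of fresh randomization, come from Mutti et al. (2022). Their paper does not consider pursuit games, and our proofs do not invoke its theorems. The pricing of time in Section 4.1 is a Lagrangian relaxation of a shared resource, in the manner of Whittle (1988). Lemma B.1 below is an elementary instance of negative association (Joag-Dev & Proschan, 1983).

## B. Missing Proofs

### B.1. Proofs of Section 4

**Proposition 4.4.** *The star on $n\ge3$ vertices has value at most $3(n+1)/2$.*

*Proof.* Let $L=n-1$. The cop orders the leaves uniformly at random and cycles through them in *blocks*. Each block consists of one step at the center and two on a leaf. If capture occurs in block $B$, then $\tau\le3B$.

We use a consequence of the negative association of sampling without replacement (Joag-Dev & Proschan, 1983). If $I$ is a uniform $i$-element subset of an $L$-element set and all $q_v\in[0,1]$, then

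$$
\mathbb E\prod_{v\in I}q_v\le\prod_v\Big(1-\frac iL+\frac iLq_v\Big).
$$

For an integer $a\ge0$ and $u\in[0,1)$, define

$$
H_x(a+u)=(1-x)^{2a}\big(1-u+u(1-x)^2\big).
$$

After $j$ blocks, the inequality above bounds the expected product of the leaves' survival factors by $\prod_{v\text{ leaf}}H_{p_v}(j/L)$. If the center has mass $x$, its factor is $(1-x)^j\le(1-x)^{2j/L}\le H_x(j/L)$, by $L\ge2$ and AM–GM. Applying AM–GM with weights $p_v$ now gives

$$
\Pr(B>j)\le\prod_{v\in V}H_{p_v}(j/L)\le\sum_{v:\,p_v>0}p_v\,H_{p_v}(j/L)^{1/p_v}.
$$

Each $H_x$ is nonincreasing. Thus $\mathbb E[B]\le1+L\sup_{0<x\le1}A(x)$, where

$$
A(x)=\int_0^\infty H_x(s)^{1/x}\,ds=\frac{1-(1-x)^2y}{(1+x)(2-x)(1-y)},\qquad y=(1-x)^{2/x}.
$$

The inequality $A(x)\le1/2$ rearranges to $y(5-3x)\le1-x$. It holds because $-\ln(1-x)\ge2x/(2-x)$ gives $y\le e^{-2}(1-x)$, and $5e^{-2}<1$. Hence $\mathbb E[\tau]\le3+3L/2=3(n+1)/2$. ∎

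### B.2. Proofs of Section 5

We first compare one late leaf per triple with independent marks.

**Lemma B.1.** *Let $a_i,b_i\ge0$ for $i=1,2,3$. If the differences $b_i-a_i$ are all nonnegative or all nonpositive, then*

$$
\frac{b_1a_2a_3+a_1b_2a_3+a_1a_2b_3}3\le\prod_{i=1}^3\frac{2a_i+b_i}3.
$$

*Proof.* Put $d_i=(b_i-a_i)/3$. The right side minus the left side equals

$$
a_3d_1d_2+a_2d_1d_3+(a_1+d_1)d_2d_3.
$$

Every product $d_id_j$ is nonnegative, and so is $a_1+d_1=(2a_1+b_1)/3$. ∎

**Lemma 5.3.** *For every gambler, $3f_1+4f_2\le1$.*

*Proof.* We count visits, derive product bounds, estimate their factors, and then distinguish two cases.

**Visit counts.** In a round, a non-leaf vertex is visited once, plus once for each child entered. Call a non-leaf vertex *exposed* if all its children are grouped leaves. For each exposed vertex, fix one child as its *partner*. Call a vertex *plain* if it is neither exposed nor a grouped leaf. Then:

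- A plain vertex is visited at least twice in each round.
- An exposed vertex is visited at least once in the first round, and at least twice if its partner is early. It is visited at least three times in the phase.
- An early leaf is visited twice in the first round and not in the second. A late leaf is visited only in the second round, five times.

**Product bounds.** For a grouped leaf $v$, let $y_v$ be the mass of its parent if $v$ is a partner, and let $y_v=0$ otherwise. In this way the mass of each exposed vertex is assigned to exactly one leaf.

In the first round, the survival factor of $v$ and its assigned parent, if any, is at most $(1-p_v)^2(1-y_v)^2$ when $v$ is early. It is at most $1-y_v$ when $v$ is late. The late bound is never smaller than the early one. Lemma B.1 and the independence of the triples therefore give

$$
f_1\le\prod_{v\text{ plain}}(1-p_v)^2\prod_{v\text{ grouped}}\varphi(p_v,y_v),
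\qquad
\varphi(x,y)=\tfrac23(1-x)^2(1-y)^2+\tfrac13(1-y). \tag{4}
$$

Over the whole phase, every vertex other than a grouped leaf is visited at least three times. A grouped leaf contributes $(1-p_v)^2$ if early and $(1-p_v)^5$ if late. Here the late factor is never larger, so Lemma B.1 gives

$$
f_2\le\prod_{v\text{ plain or exposed}}(1-p_v)^3\prod_{v\text{ grouped}}\psi(p_v),
\qquad
\psi(x)=\tfrac23(1-x)^2+\tfrac13(1-x)^5. \tag{5}
$$

**Estimates of the factors.** Taylor polynomials of odd degree bound the exponential function from below. For $x\in[0,1]$, the polynomial of degree five gives

$$
e^{-2x}\ge1-2x+2x^2-\tfrac43x^3+\tfrac23x^4-\tfrac4{15}x^5\ge1-2x+2x^2-\tfrac43x^3+\tfrac13x^4.
$$

The last expression equals $\frac23(1-x)+\frac13(1-x)^4$. Hence

$$
\psi(x)\le(1-x)e^{-2x}\le e^{-3x}. \tag{6}
$$

Next, define

$$
g(x)=\frac{1+2(1-x)^2}3,\qquad\beta(x)=\frac{2(1-x)^2}{1+2(1-x)^2}.
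$$

For $x,y\in[0,1]$, we can factor $\varphi$ as

$$
\varphi(x,y)=g(x)(1-y)\big(1-\beta(x)y\big)\le g(x)\,e^{-(1+\beta(x))y}. \tag{7}
$$

If $x\le1/2$, then $\beta(x)\ge1/3$. In the same range, the Taylor polynomial of degree three gives $e^{-4x/3}-g(x)\ge\frac29x^2-\frac{32}{81}x^3\ge0$. Consequently,

$$
\varphi(x,y)\le e^{-4(x+y)/3}\qquad\text{whenever }x\le\tfrac12. \tag{8}
$$

The remaining factors satisfy $(1-x)^2\le e^{-4x/3}$ and $(1-x)^3\le e^{-3x}$.

**Case 1: every grouped leaf has mass at most $1/2$.** The masses sum to one. Thus (4) and (8) give $f_1\le e^{-4/3}$, while (5) and (6) give $f_2\le e^{-3}$. It follows that

$$
3f_1+4f_2\le3(0.264)+4(0.05)<1.
$$

**Case 2: some grouped leaf has mass $1-q$ with $0\le q<1/2$.** All other vertices have total mass $q$, so (8) applies to every other grouped leaf. For the heavy leaf,

$$
\beta:=\beta(1-q)=\frac{2q^2}{1+2q^2}\in\Big[\frac43q^2,\ \frac13\Big].
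$$

Put $\gamma=q+\frac43q^3$, so that $\gamma\le(1+\beta)q\le\frac43q$. In (4), apply (7) to the heavy leaf and the bounds with exponent $4/3\ge1+\beta$ to all other factors. This gives

$$
3f_1\le(1+2q^2)\,e^{-(1+\beta)q}\le(1+2q^2)\,e^{-\gamma}.
$$

In (5), keep the factor of the heavy leaf and bound the product of the others by $e^{-3q}$. Since $q^3\le1/8$,

$$
4f_2\le\tfrac43(2q^2+q^5)\,e^{-3q}\le\tfrac{17}6\,q\,\big(qe^{-5q/3}\big)\,e^{-\gamma}\le\tfrac58\,q\,e^{-\gamma}.
$$

The last step uses that $qe^{-5q/3}$ increases on $[0,1/2]$ and that $\frac{17}{12}e^{-5/6}<0.616<\frac58$.

It remains to show that $1+\frac58q+2q^2\le e^\gamma$. Since $\gamma\ge q$,

$$
e^\gamma\ge1+\gamma+\tfrac12q^2+\tfrac16q^3=1+q+\tfrac12q^2+\tfrac32q^3
=1+\tfrac58q+2q^2+\tfrac32\,q\big(q-\tfrac12\big)^2.
$$

The final term is nonnegative, so $3f_1+4f_2\le1$ in this case too. ∎
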